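\documentclass[10pt,twoside]{article}
\usepackage{amsmath,amssymb}
\newtheorem{Prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{Theo}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{rem}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\pen}{\operatorname{pen}}
\newcommand{\eop}{\hfill$\blacksquare$\medskip}

\begin{document}
\title{\bf The price of strong consistency in model selection for causal time series}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\textbf{Abstract} :
We ask how much worst-case accuracy must be given up in order to select the true affine causal model almost surely, rather than only in probability. The answer is a normalized quadratic risk of $2\log\log n$, whatever the number and the dimensions of the models. Under a mild condition on the time of the last wrong selection, the square root of the optimal risk is
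\[ \sqrt{2\log\log n}-\sqrt{\log\log\log n}+o(1). \]
The lower bound holds for every selection rule when the noise is Gaussian. An explicit rule attains it without knowledge of the noise distribution. Criteria with a deterministic penalty, including that of Hannan and Quinn, pay at least $h$ times this price on a chain of $h+1$ nested models.

\section{Introduction}
Let $(\xi_t)_{t\in\Z}$ be iid with mean $0$ and variance $1$. We observe $X_1,\ldots,X_n$ from a stationary process of the affine causal class.

\medskip
\noindent\textbf{Class} $\mathcal{AC}(M_\theta,f_\theta)$: for a parameter $\theta\in\Theta\subset\R^d$,
\begin{equation}\label{model}
X_t=M_\theta(X_{t-1},X_{t-2},\ldots)\,\xi_t+f_\theta(X_{t-1},X_{t-2},\ldots),\qquad t\in\Z .
\end{equation}
The AR($\infty$), ARCH($\infty$) and TARCH($\infty$) processes are of this form. A model is a set $m\subset\{1,\ldots,d\}$. We write $\R^m$ for the vectors of $\R^d$ that vanish outside $m$, and $\Theta(m)=\Theta\cap\R^m$. A procedure picks a model $\widehat m_n$ in a collection $\mathcal M$ and reports an estimate $T_n\in\Theta(\widehat m_n)$.

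\medskip
Bardet {\it et al.} \cite{BKK} proved weak consistency of penalized quasi-likelihood selection in this class. Kengne \cite{K} obtained strong consistency for the penalty $|m|\kappa_n$ with $\log\log n\ll\kappa_n\ll n$, and showed that the resulting estimator has almost sure error $O(\sqrt{\log\log n/n})$. These results concern one fixed parameter, and they are the same for all admissible penalties. They leave open what the passage from weak to strong consistency costs. Our question is the following: \emph{among all strongly consistent procedures, how small can the maximal risk of $T_n$ be, and is the optimum reached by a penalized criterion?}

\medskip
Yang \cite{Y} and Leeb and P\"otscher \cite{LP} showed that the normalized maximal risk after a consistent selection is unbounded. For two nested exponential families, van der Pas and Gr\"unwald \cite{PG} proved that the strongly consistent switch criterion loses at most a factor of order $\log\log n$, which is the order of the penalty of Hannan and Quinn \cite{HQ}. Lower bounds of this order are known for sequential problems. The closest to ours is the bound of Farrell \cite{Fa} on the expected sample size of one-sided tests. Others are due to Kirichenko and Gr\"unwald \cite{KG} for risks at data-dependent sample sizes, to Duchi and Haque \cite{DH} for time-uniform estimation, and to Corenflos \cite{C} for e-processes. We know of no earlier determination of the optimal risk at a fixed sample size under the constraint of strong consistency, even for independent Gaussian data.

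\medskip
We obtain three results.
\begin{itemize}
\item[(i)] Under Gaussian noise, every strongly consistent procedure has normalized risk at least $(2-o(1))\log\log n$ for most $n$. We give the bound up to $o(1)$ on the square root scale, as a function of the tail of the last error time.
\item[(ii)] A single test against the full model attains this bound. The rule does not use the law of the noise, and the parameter may lie on the boundary of $\Theta$, as happens when ARCH coefficients vanish.
\item[(iii)] On a chain of $h+1$ models, the best penalized criterion has risk $(2h+o(1))\log\log n$. On exhaustive collections, the loss also grows at least linearly with the number of optional parameters.
\end{itemize}

Section 2 contains the assumptions and the definition of the rule. The results are stated in Section 3, discussed in Section 4 and proved in Section 5.

\section{Assumptions and the selection procedure}
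\subsection{Assumptions on the class $\mathcal{AC}(M_\theta,f_\theta)$}
We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_p$ for the $L^p$ norm, $\partial$ for differentiation in the parameter and $\Phi$ for the standard normal distribution function. We set $\log_2=\log\log$, $\log_3=\log\log\log$ and $H_\theta=M_\theta^2$.

The set $\Theta$ is compact and convex, and $\Theta(m)$ has dimension $|m|$ for each $m\in\mathcal M$. The collection $\mathcal M$ contains the full model $\overline m=\{1,\ldots,d\}$ and at least one other model. It is closed under intersection, so each $\theta$ belongs to a smallest model $m^*(\theta)$. The support of $\xi_0$ has at least three points, and $\E|\xi_0|^r<\infty$. As in \cite{BW,K}, there are two cases:
\[
\begin{array}{llllll}
\text{general case:} & r>4, & w(x)=x, & p=r, & \nu=4, & \Psi\in\{f,M\};\\
\text{ARCH case } (f=0): & r>6, & w(x)=x^2, & p=r/2, & \nu=3, & \Psi=H.
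\end{array}
\]
In both, $p>\nu$. Sixth moments are customary for ARCH parameters on the boundary, see \cite{FZ}.

\medskip
\noindent\textbf{Assumption A}: the maps $\theta\mapsto\Psi_\theta(x)$ are of class $C^2$ on $\Theta$ and, for some $\gamma>3/2$,
\[ \sup_{\theta\in\Theta}\|\partial^i\Psi_\theta(x)-\partial^i\Psi_\theta(y)\|\le C\sum_{k\ge1}k^{-\gamma}|w(x_k)-w(y_k)|,\qquad i=0,1,2 .\]

\noindent\textbf{Assumption S}: $|\Psi_\theta(x)-\Psi_\theta(y)|\le\sum_k\alpha_k(\Psi_\theta)|w(x_k)-w(y_k)|$ with $\alpha_k(\Psi_\theta)\le Ck^{-\gamma}$, and $\overline\alpha:=\sup_\theta\sum_k\alpha_k(\theta)<1$. Here $\alpha_k(\theta)$ is $\alpha_k(f_\theta)+\|\xi_0\|_r\alpha_k(M_\theta)$ in the general case and $\|\xi_0\|_r^2\alpha_k(H_\theta)$ in the ARCH case.

\medskip
\noindent\textbf{Assumption D}: $\inf_{\theta,x}M_\theta(x)>0$.

\medskip
Under S, equation (\ref{model}) has a stationary solution $X^\theta$ with a finite moment of order $r$, and $X_t^\theta$ is a measurable function of $(\xi_s)_{s\le t}$, see \cite{DW,BW}. We write $P_\theta$ and $\E_\theta$ when $X=X^\theta$. A superscript $t$ denotes evaluation at $(X_{t-1},X_{t-2},\ldots)$. Put
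\[ a_t=\partial f_\theta^t/M_\theta^t,\qquad b_t=\partial M^t_\theta/M^t_\theta,\qquad s_t=a_t\xi_t+b_t(\xi_t^2-1), \]
\begin{equation}\label{FG}
\begin{split}
F(\theta)&=\E_\theta[a_0a_0'+2b_0b_0'],\\
G(\theta)&=\E_\theta[s_0s_0']=\E_\theta[a_0a_0']+\E\xi_0^3\;\E_\theta[a_0b_0'+b_0a_0']+(\E\xi_0^4-1)\,\E_\theta[b_0b_0'] .
\end{split}
\end{equation}

\noindent\textbf{Assumption Id}: for each $\theta\in\Theta$, the matrix $F(\theta)$ is invertible, and $(f^0_\vartheta,M^0_\vartheta)=(f^0_\theta,M^0_\theta)$ holds $P_\theta$-a.s. only for $\vartheta=\theta$.

\medskip
These assumptions are in force throughout. Assumption A covers the geometric and Riemannian cases of \cite{K}. The covariance matrix of $(\xi_0,\xi_0^2)$ is invertible, hence so is $G(\theta)$. Let
\[ \Sigma=F^{-1}GF^{-1},\qquad \langle u,v\rangle_\theta=u'\Sigma(\theta)^{-1}v, \]
and let $|\cdot|_\theta$ and $\dist_\theta$ be the associated norm and distance. For Gaussian noise, $\Sigma^{-1}=F$ is the Fisher information.

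\subsection{The risk and the selection procedure}
A \emph{procedure} is a sequence $(\widehat m_n,T_n)$ with $\widehat m_n\in\mathcal M$ and $T_n\in\Theta(\widehat m_n)$, computed from $X_1,\ldots,X_n$ and possibly from an independent random variable $U$. Set
\[ \pi_\theta(x)=P_\theta\big(\widehat m_k\ne m^*(\theta)\text{ for some }k\ge x\big). \]
Strong consistency means that $\pi_\theta(x)\to0$ as $x\to\infty$, for every $\theta\in\Theta$. The risk is
\begin{equation}\label{risk}
R_n=\sup_{\theta\in\Theta}\E_\theta\big[\min\big(n|T_n-\theta|_\theta^2,\ (\log n)^2\big)\big].
\end{equation}
The truncation lets us work with few moments. The lower bounds hold a fortiori without it, and Theorem \ref{upper} gives conditions under which the upper bound does too.

For $x=(x_0,x_1,\ldots)$, let
\[ q_\vartheta(x)=\frac{(x_0-f_\vartheta(x_1,\ldots))^2}{H_\vartheta(x_1,\ldots)}+\log H_\vartheta(x_1,\ldots). \]
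With $\bX_t=(X_t,X_{t-1},\ldots)$ and $\widehat\bX_t=(X_t,\ldots,X_1,0,\ldots)$, the quasi log-likelihood and its observable version are
\[ L_n(\vartheta)=-\frac12\sum_{t=1}^nq_\vartheta(\bX_t),\qquad \widehat L_n(\vartheta)=-\frac12\sum_{t=1}^nq_\vartheta(\widehat\bX_t). \]
Let $\widehat\theta(m)$ maximize $\widehat L_n$ over $\Theta(m)$, and let $\widehat\theta_n=\widehat\theta(\overline m)$. Define $\widehat F_n$, $\widehat G_n$ and $\widehat\Sigma_n$ by replacing each expectation in (\ref{FG}) by a sample mean computed from $\widehat\bX_t$ at $\widehat\theta_n$, with the residuals in place of $\xi_t$. Put $|v|_n^2=v'\widehat\Sigma_n^{-1}v$ and
\[ \widetilde\theta_n=\widehat\theta_n+n^{-1}\widehat F_n^{-1}\partial\widehat L_n(\widehat\theta_n). \]
This Newton step matters only on the boundary of $\Theta$, and the device is taken from Ketz \cite{Ke}. For $\beta\ge0$ and large $n$, set
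\[ \rho_n^2=2(1+\beta)\log_2n,\qquad c_n^2=\rho_n^2+(d+5)\log_3n . \]
Thus $c_n=\rho_n+o(1)$. The main case is $\beta=0$.

\medskip
\noindent\textbf{Procedure} $\mathcal P_\beta$.
\begin{enumerate}
\item Let $\widetilde m_n$ be the smallest model of $\mathcal M$ that contains $\{i:|\widetilde\theta_{n,i}|>n^{-1/4}\}$. Let $\check\theta_n$ be the projection of $\widetilde\theta_n$ on $\Theta(\widetilde m_n)$ for the norm $|\cdot|_n$.
\item Accept this candidate if $n|\widetilde\theta_n-\check\theta_n|_n^2\le c_n^2$ and $n\|\widehat\theta_n-\check\theta_n\|^2\le\log n$.
\item Return $(\widetilde m_n,\check\theta_n)$ if it is accepted. Return $(\overline m,\widehat\theta_n)$ otherwise, and also when $\widehat F_n$ or $\widehat G_n$ is not positive definite.
\end{enumerate}
This is a pretest estimator of Hodges type. Comparing a candidate with the full model is also the principle of the fence methods of Jiang {\it et al.} \cite{J}.

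\section{Asymptotic results}
By contiguity, events whose $P_{\theta_0}$-probability tends to zero remain negligible at distance $O(n^{-1/2})$ from $\theta_0$. Our first result says how much further this extends for events that almost surely occur only finitely often. A set $\mathcal N$ of integers has \emph{logarithmic density one} if $\sum_{n\in\mathcal N,\,n\le N}1/n\sim\log N$.

\begin{Prop}\label{envelope}
Let the noise be Gaussian, $\theta_0\in\Theta$ and $A_n\in\sigma(U,X_1,\ldots,X_n)$. Suppose that $\pi(x):=P_{\theta_0}(\bigcup_{k\ge x}A_k)=O((\log x)^{-\beta})$, which is no restriction when $\beta=0$. Then there are a set $\mathcal N$ of logarithmic density one and a sequence $\varepsilon_n\to0$ such that
\[ P_\theta(A_n)\le\pi(n^{1/4})+\Phi(\mu-\rho_n+\varepsilon_n)+C\rho_n^{-2} \]
for all $n\in\mathcal N$ and all $\theta\in\Theta$ with $\mu:=\sqrt n\,|\theta-\theta_0|_{\theta_0}\in[1,2\rho_n]$.
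\end{Prop}

This yields a lower bound for arbitrary procedures.

\begin{Theo}\label{lower}
Let the noise be Gaussian and the procedure strongly consistent. Let $m\in\mathcal M\setminus\{\overline m\}$, let $\theta_0$ be in the relative interior of $\Theta(m)$, and let $\beta\ge0$ satisfy $\pi_{\theta_0}(n)=O((\log n)^{-\beta})$. Then, along a set of logarithmic density one,
\[ R_n\ge\big(1-\pi_{\theta_0}(n^{1/4})\big)\Big(\sqrt{2(1+\beta)\log_2n}-\sqrt{\log_3n}-o(1)\Big)^2 . \]
\end{Theo}

The matching upper bound does not require Gaussian noise.

\begin{Theo}\label{upper}
The procedure $\mathcal P_\beta$ is strongly consistent, with $\pi_\theta(n)=O((\log n)^{-\beta}/\log_2n)$ for every $\theta\in\Theta$, and
\[ \sqrt{R_n}\le\sqrt{2(1+\beta)\log_2n}-\sqrt{\log_3n}+o(1). \]
The same bound holds without the truncation in (\ref{risk}) if $\sup_{n,\theta}n\E_\theta\|\widehat\theta_n-\theta\|^2<\infty$. This condition is satisfied when $\gamma>2$ and $p\ge2\nu+2$.
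\end{Theo}

In particular, no truncation is needed for Gaussian autoregressions of finite order. The two theorems together give the price of strong consistency.

\begin{cor}\label{price}
Let the noise be Gaussian. Over all strongly consistent procedures,
\[ \min\ \limsup_{n\to\infty}\frac{R_n}{2\log\log n}=1 . \]
Over the procedures with $\pi_\theta(n)=o\big((\log n)^{-\beta}(\log_2n)^{-1/2}\big)$ for all $\theta$,
\[ \min\ \limsup_{n\to\infty}\Big(\sqrt{R_n}-\sqrt{2(1+\beta)\log\log n}+\sqrt{\log\log\log n}\Big)=0 . \]
\end{cor}

\begin{rem}
\begin{enumerate}
\item The price is due to almost sure convergence. If $c_n$ is replaced by any smaller sequence tending to infinity, the proof of Theorem \ref{upper} gives a weakly consistent procedure with $R_n=O(c_n^2)$.
\item The second formula needs some condition on $\pi_\theta$. Return $(\overline m,\widehat\theta_n)$ before an independent random time $U$, and follow $\mathcal P_0$ from then on. This is strongly consistent, and its risk is at most $P(U\le n)$ times that of $\mathcal P_0$, plus $O(1)$. Since $P(U>n)$ may vanish arbitrarily slowly, the first formula has no universal second-order term.
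\end{enumerate}
\end{rem}

We turn to penalized criteria,
\begin{equation}\label{crit}
\widehat m_n\in\underset{m\in\mathcal M}{\operatorname{argmin}}\ \big\{-2\widehat L_n(\widehat\theta(m))+\pen_n(m)\big\},
\end{equation}
where the $\pen_n(m)$ are arbitrary deterministic numbers. Let $m_0$ be the smallest model of $\mathcal M$.

\begin{Theo}\label{penal}
Let the noise be Gaussian, and let $\Theta(m_0)$ meet the interior of $\Theta$. Suppose that (\ref{crit}) is strongly consistent, and let $T_n\in\Theta(\widehat m_n)$ be any estimator. Then, along a set of logarithmic density one:
\begin{enumerate}
\item if $\mathcal M=\{m_0\subsetneq m_1\subsetneq\cdots\subsetneq m_h\}$, then $R_n\ge(h-o(1))\,2\log_2n$;
\item if $\mathcal M=\{m:m\supset m_0\}$ and $h=d-|m_0|$, then $R_n\ge(h/40-o(1))\,2\log_2n$.
\end{enumerate}
The first bound is attained by $T_n=\widehat\theta(\widehat m_n)$ with $\pen_n(m_i)=ic_n^2$ and $\beta=0$.
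\end{Theo}

\section{Concluding remarks}
A penalized criterion has to charge $2\log\log n$ at each step of a chain of models. Signals just below this level can be hidden at all the steps at once, and the resulting biases add up. The procedure $\mathcal P_0$ charges the amount only once, which is why the leading terms of its risk do not depend on $d$ or on $\mathcal M$. For the penalties of \cite{K}, the BIC among them, formula (\ref{dev}) below shows that $m_0$ is selected for every fixed direction $y$, however long. In the setting of Theorem \ref{penal} they therefore have $R_n/\log\log n\to\infty$.

Our lower bounds are proved for Gaussian noise, so they bind every semiparametric procedure whose scope includes this law. At other noise laws the quasi-likelihood can be inefficient, and we have not determined the optimal constant there. The expansions are asymptotic, and we make no claim about their accuracy for moderate $n$.

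\section{Proofs of the main results}
The positive constants $C,c,\eta$ may change from line to line and do not depend on $\theta$ or $n$. An assertion holds \emph{with high probability} (w.h.p.) if, for some $\eta$,
\[ \sup_{\theta\in\Theta}P_\theta(\text{it fails for some }n\ge N)=O(N^{-\eta}). \]
We write $W_n=o_*(1)$ if $\|W_n\|\le n^{-\eta}$ w.h.p. for some $\eta$. By Markov's inequality on dyadic blocks, this follows from $\E_\theta\max_{N\le n\le2N}\|W_n\|\le CN^{-\eta}$.

\subsection{Uniform estimates}
For $x=(x_0,x_1,\ldots)$ and $y=(y_0,y_1,\ldots)$, put
\[ D(x,y)=\sum_{k\ge0}(1+k)^{-\gamma}|w(x_k)-w(y_k)|,\qquad V(x)=1+D(x,0). \]
Fix $\epsilon\in(0,1)$ with $\nu+\epsilon<p$. A family $(g_e)$, indexed by a subset of a fixed ball of $\R^d$, is called \emph{regular} if
\begin{gather*}
\|g_e(x)\|\le CV(x)^\nu,\qquad \|g_e(x)-g_e(y)\|\le C(V(x)+V(y))^\nu D(x,y),\\
\|g_e(x)-g_{e'}(x)\|\le CV(x)^{\nu+\epsilon}\|e-e'\|^\epsilon .
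\end{gather*}
Consider a polynomial of degree $k\le\nu$ in $w(x_0)$ and the $\partial^i\Psi_\vartheta$, $i\le2$, whose coefficients are polynomials in $1/M_\vartheta$ (in $1/H_\vartheta$ for the ARCH case). By A and D, it satisfies the first two bounds with exponent $k$. If it contains no second derivative, its increments in $\vartheta$ are at most $CV^k\min(1,V\|\vartheta-\vartheta'\|)$, which gives the third bound. The function $\log H_\vartheta$ satisfies the same bounds with $k=1$.

Hence $(q_\vartheta)$ and the summands of the sample means in $\widehat F_n$ and $\widehat G_n$ are regular families. The third moment of the residuals is not needed in the ARCH case. Moreover $q_\vartheta$ and $\partial q_\vartheta$ have degree at most $\nu-1$, and $\partial^2q_\vartheta$ has degree at most $\nu$.

\begin{lem}\label{lln}
We have $\|w(X_0^\theta)\|_p\le C$ and $\|w(X_0^\theta)-w(X_0^\vartheta)\|_p\le C\|\theta-\vartheta\|$. For a regular family, $\E_\theta g_e(\bX_0)$ is H\"older continuous in $(\theta,e)$, and
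\[ \E_\theta\max_{N\le n\le2N}\sup_e\Big\|\frac1n\sum_{t=1}^ng_e(\bX_t)-\E_\theta g_e(\bX_0)\Big\|\le CN^{-\eta}. \]
The same holds with $\widehat\bX_t$ in the sum. The constants depend on the family only through its regularity constants.
\end{lem}

\noindent\textbf{Proof.}
The variable $\xi_0$ is independent of the past, and $\|\partial\Psi_\vartheta\|\le CV$. Minkowski's inequality thus gives $\|w(X^\theta_0)\|_p\le C+\overline\alpha\|w(X^\theta_0)\|_p$ and
\[ \|w(X_0^\theta)-w(X_0^\vartheta)\|_p\le\overline\alpha\|w(X_0^\theta)-w(X_0^\vartheta)\|_p+C\|\theta-\vartheta\| . \]
This proves the first two claims. The first two regularity bounds allow us to replace $D$ by $D^\epsilon$. By H\"older's inequality,
\begin{equation}\label{holder}
\E\|g_e(\bX)-g_e(\bY)\|\le C\|D(\bX,\bY)\|_p^\epsilon
\end{equation}
whenever $V(\bX)$ and $V(\bY)$ are bounded in $L^p$. The H\"older continuity follows.

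Let $Y_t=0$ for $t\le0$, let $Y_t$ follow (\ref{model}) for $t\ge1$, and put $\bY_t=(Y_t,Y_{t-1},\ldots)$. The numbers $u_t=\|w(X_t)-w(Y_t)\|_p$ satisfy
\begin{equation}\label{renewal}
u_t\le\sum_{k\ge1}\alpha_k(\theta)u_{t-k},\qquad t\ge1,
\end{equation}
so they are bounded. With $\overline u_t=\sup_{s\ge t}u_s$, we get $\overline u_t\le\overline\alpha\,\overline u_{t-k}+Ck^{1-\gamma}$ for $t,k\ge1$. Iterating $k=\lfloor\sqrt t\rfloor$ times gives $u_t\le Ct^{-1/4}$, and then $\|D(\bX_l,\bY_l)\|_p\le Cl^{-1/4}$.

By (\ref{holder}), $g_e(\bX_t)$ is within $Cl^{-\epsilon/4}$ in $L^1$ of a fixed function of $(\xi_{t-l+1},\ldots,\xi_t)$. This function is bounded in $L^s$, where $s=\min(2,p/\nu)>1$. Split its centered partial sums into $l$ sums of iid terms. By the inequalities of Doob and von Bahr--Esseen, their maximum up to time $2N$ has mean at most $Cl(N/l)^{1/s}$. The choice $l=\lfloor\sqrt N\rfloor$ proves the bound for one value of $e$. It extends to $\widehat\bX_t$ by (\ref{holder}), since
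\begin{equation}\label{trunc}
\|D(\bX_t,\widehat\bX_t)\|_p\le Ct^{1-\gamma}.
\end{equation}
A net of mesh $\delta$ bounds the expected supremum over $e$ by $C(\delta^{-d}N^{-\eta}+\delta^\epsilon)$. Take for $\delta$ a small negative power of $N$. \eop

In particular, $F$, $G$ and $\Sigma$ are H\"older continuous, and the norms $|\cdot|_\theta$ are uniformly equivalent to $\|\cdot\|$. Under $P_\theta$, write $F=F(\theta)$ and
\[ Z_n=n^{-1/2}F^{-1}\partial L_n(\theta)=n^{-1/2}F^{-1}\sum_{t=1}^ns_t . \]
The $s_t$ are martingale differences bounded in $L^{r/2}$, and $\E_\theta|Z_n|_\theta^2=d$. By Doob's inequality, $\|Z_n\|\le n^\zeta$ w.h.p. for every $\zeta>0$.

\begin{lem}\label{expand}
Write $\vartheta=\theta+v/\sqrt n$ for the points of $\Theta$. For every sufficiently small $\zeta>0$:
\begin{enumerate}
\item[(a)] uniformly in $\|v\|\le n^{2\zeta}$, $\widehat L_n(\vartheta)-\widehat L_n(\theta)=v'FZ_n-\frac12v'Fv+o_*(1)$, and likewise for $L_n$;
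\item[(b)] w.h.p., $\widehat L_n(\vartheta)\ge\widehat L_n(\theta)-n^\zeta$ implies $\|v\|\le n^{2\zeta}$, and $\sqrt n\|\widehat\theta_n-\theta\|\le C(1+\|Z_n\|)$;
\item[(c)] $\widehat F_n=F+o_*(1)$, $\widehat\Sigma_n=\Sigma(\theta)+o_*(1)$ and $\sqrt n(\widetilde\theta_n-\theta)=Z_n+o_*(1)$.
\end{enumerate}
\end{lem}

\noindent\textbf{Proof.}
Write $\partial^2q_\vartheta=B_\vartheta+\sum_\Psi Q^\Psi_\vartheta\,\partial^2\Psi_\vartheta$, where $B_\vartheta$ and $Q^\Psi_\vartheta$ contain no second derivative. Replacing $B_\vartheta,Q^\Psi_\vartheta$ by $B_\theta,Q^\Psi_\theta$ changes this expression by at most $CV^{\nu+\epsilon}\|\vartheta-\theta\|^\epsilon$. Each $Q_\theta^\Psi(\bX_0)$ is a function of the past multiplied by $\xi_0$ or by $\xi_0^2-1$, and $\E_\theta B_\theta(\bX_0)=2F$. Therefore
\[ \E_\theta\partial^2q_\vartheta(\bX_0)=2F+O(\|\vartheta-\theta\|^\epsilon). \]
For $\delta>0$, consider $g_e=(\partial q_{\theta+\delta e}-\partial q_\theta)/\delta$, with $\|e\|\le1$ and $\theta+\delta e\in\Theta$. Writing differences as integrals of $\partial^2q$ shows that this family is regular, uniformly in $(\theta,\delta)$, with mean $2Fe+O(\delta^\epsilon)$. On each block $N\le n\le2N$, apply Lemma \ref{lln} to the $O(\log N)$ dyadic values of $\delta$ between $1/N$ and twice the diameter of $\Theta$. Also, by (\ref{trunc}) and since $\partial q_\theta$ has degree at most $\nu-1$,
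\[ \E_\theta\max_{n\le2N}\|\partial\widehat L_n(\theta)-\partial L_n(\theta)\|\le C\sum_{t\le2N}t^{1-\gamma}\le CN^{1/2-\eta}. \]
It follows that w.h.p., for all $\vartheta\in\Theta$,
\begin{equation}\label{score}
\big\|n^{-1/2}\partial\widehat L_n(\vartheta)-F(Z_n-v)\big\|\le C\|v\|\big(n^{-\eta}+\|\vartheta-\theta\|^\epsilon\big)+n^{-\eta},
\end{equation}
and the same holds for $L_n$. Integration along the segment $[\theta,\vartheta]$ gives (a). It also gives a constant $\delta_0>0$ such that, w.h.p.,
\begin{equation}\label{concave}
\widehat L_n(\vartheta)-\widehat L_n(\theta)\le C\|v\|(1+\|Z_n\|)-c\|v\|^2\qquad\text{if }\|\vartheta-\theta\|\le\delta_0 .
\end{equation}
Next,
\[ \E_\theta(q_\vartheta-q_\theta)(\bX_0)=\E_\theta\Big[\frac{(f^0_\theta-f^0_\vartheta)^2}{H^0_\vartheta}+\frac{H^0_\theta}{H^0_\vartheta}-1-\log\frac{H^0_\theta}{H^0_\vartheta}\Big] \]
is continuous on $\Theta^2$, and positive off the diagonal by Id. By compactness and Lemma \ref{lln}, w.h.p. $\widehat L_n(\vartheta)-\widehat L_n(\theta)\le-cn$ whenever $\|\vartheta-\theta\|\ge\delta_0$. Together with (\ref{concave}) and $\|Z_n\|\le n^\zeta$, this proves (b).

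The first two claims of (c) follow from (b) and Lemma \ref{lln}. For the last one, use (\ref{score}) at $\vartheta=\widehat\theta_n$, and note that $\|Z_n\|$ and $\sqrt n\|\widehat\theta_n-\theta\|$ are w.h.p. below any positive power of $n$. \eop

\begin{lem}\label{gauss}
Uniformly in $\theta\in\Theta$:
\begin{enumerate}
\item[(a)] $|P_\theta(\langle u,Z_n\rangle_\theta\le x)-\Phi(x)|\le Cn^{-\eta}$ for all $x\in\R$ and all $u$ with $|u|_\theta=1$;
\item[(b)] $P_\theta(|Z_n|_\theta^2>c_n^2-1\text{ for some }n\ge N)=O((\log N)^{-\beta}/\log_2N)$.
\end{enumerate}
\end{lem}

\noindent\textbf{Proof.}
Let $y_t=G(\theta)^{-1/2}s_t$, so that $|Z_n|_\theta=n^{-1/2}\|\sum_{t\le n}y_t\|$. Let $\Gamma_n$ be the average over $t\le n$ of the conditional covariance matrices of the $y_t$. Lemma \ref{lln} applies to $\Gamma_n$, whose mean is the identity matrix $I$. Since $\Gamma_n$ is bounded in $L^{p/2}$, interpolation gives $\E_\theta\|\Gamma_n-I\|^{1+\delta}\le Cn^{-\eta}$ for small $\delta>0$.

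(a) We use the theorem of Heyde and Brown \cite{HB}. If a sum of martingale differences $d_t$ has variance one and predictable variance $W$, then for $0<\delta\le1$ its Kolmogorov distance to $\Phi$ is at most
\[ C_\delta\Big(\sum_t\E|d_t|^{2+2\delta}+\E|W-1|^{1+\delta}\Big)^{1/(3+2\delta)} . \]
Here both terms are $O(n^{-\eta})$ for small $\delta$, because $r/2>2$.

(b) Put $s=r/2$, and let $\overline y_t$ be $y_t\mathbf 1\{\|y_t\|\le t^{1/s}\}$ minus its conditional mean. Then $\E\|y_t-\overline y_t\|\le Ct^{1/s-1}$, so $n^{-1/2}\sum_{t\le n}(y_t-\overline y_t)=o_*(1)$. For any unit vector $u$, the predictable variance of $\sum_{t\le n}u'\overline y_t$ is at most $nu'\Gamma_nu$, and $\Gamma_n=I+o_*(1)$. We discard the event of probability $O(N^{-\eta})$ on which one of these two $o_*(1)$ bounds fails for some $n\ge N$.

For $e^{j-1}<n\le e^j$, we have $c_n^2=\lambda_j+o(1)$ with $\lambda_j=2(1+\beta)\log j+(d+5)\log_2j$. Cut this range into $\lceil\lambda_j\rceil$ intervals of equal logarithmic length. Choose a $\lambda_j^{-1/2}$-net of the unit sphere with $O(\lambda_j^{(d-1)/2})$ points. Every vector $x$ satisfies $u'x\ge(1-1/(2\lambda_j))\|x\|$ for some $u$ in the net. Suppose that $|Z_n|_\theta^2>c_n^2-1$ for some $n$ in the interval with right end $T$. Then, for some $u$ in the net,
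\[ \sum_{t\le n}u'\overline y_t\ge\sqrt{T(\lambda_j-C)}, \]
while the predictable variance is at most $T(1+1/\lambda_j)$ and the increments are at most $2T^{1/s}$.

By Freedman's inequality \cite{Fr}, a martingale with increments bounded by $b$ reaches $x$ while its predictable variance is at most $\sigma^2$ with probability at most $\exp(-x^2/(2\sigma^2+2bx))$. Here this is $O(e^{-\lambda_j/2})$. The $j$th range thus contributes
\[ O\big(\lambda_j^{(d+1)/2}e^{-\lambda_j/2}\big)=O\big(j^{-1-\beta}(\log j)^{-2}\big). \]
It remains to sum over $j\ge\log N$. \eop

The lower bounds require exact likelihood ratios, and the law of the unobserved past depends on $\theta$. We therefore reveal the past \emph{innovations}, whose law does not. Regard $P_\theta$ as the law of $(U,(\xi_t)_{t\le0},(X_t)_{t\ge1})$, and put $\mathcal G_n=\sigma(U,(\xi_t)_{t\le0},X_1,\ldots,X_n)$.

\begin{lem}\label{lr}
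For Gaussian noise, the laws $P_\theta$ are equivalent on $\mathcal G_n$. If $\vartheta=\theta+v/\sqrt n\in\Theta$ and $\|v\|\le\log n$, then with $P_\theta$-probability at least $1-Cn^{-\eta}$,
\[ \Big|\log\frac{dP_\vartheta}{dP_\theta}\Big|_{\mathcal G_n}-\langle v,Z_n\rangle_\theta+\frac12|v|_\theta^2\Big|\le n^{-\eta}. \]
\end{lem}

\noindent\textbf{Proof.}
The variables $X^\vartheta_t$, $t\le0$, are $\mathcal G_0$-measurable. Put $\bX_t^+=(X_t,\ldots,X_1,X_0^\vartheta,X_{-1}^\vartheta,\ldots)$. Multiplying the Gaussian conditional densities shows that the log-likelihood ratio equals $-\frac12\sum_{t\le n}q_\vartheta(\bX_t^+)-L_n(\theta)$. By Lemma \ref{lln}, $\|D(\bX_t^+,\bX_t)\|_p\le C\|\vartheta-\theta\|t^{1-\gamma}$. Since $q_\vartheta$ has degree at most $\nu-1$, the log-likelihood ratio differs from $L_n(\vartheta)-L_n(\theta)$ in $L^1(P_\theta)$ by at most
\[ Cn^{-1/2}\log n\sum_{t\le n}t^{1-\gamma}=O(n^{-\eta}). \]
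We conclude by Lemma \ref{expand}(a) and $F=\Sigma^{-1}$. \eop

\subsection{The lower and upper bounds}
\paragraph{Proof of Proposition \ref{envelope}.}
The probabilities $P_{\theta_0}(A_n)$ need not be summable along any given sequence. We therefore work with a first occurrence time, as is done for sequential tests in \cite{Fa,DH}. Let $J$ be a large power of $2$, and let $\tau$ be the first $k\ge e^{J/2}$ at which $A_k$ occurs. For $J<j\le2J$, put
\[ p_j=P_{\theta_0}\big(j-1-\log j<\log\tau\le j\big). \]
Each finite value of $\tau$ is counted $O(\log J)$ times, so $\sum_{J<j\le2J}p_j\le CJ^{-\beta}\log J$. Call $j$ \emph{good} if $p_j\le j^{-1-\beta}(\log j)^2$. All but $O(J/\log J)$ of the integers in $(J,2J]$ are good. Letting $J$ vary, we see that
\[ \mathcal N=\{n:\lceil\log n\rceil\text{ is good}\} \]
has logarithmic density one.

Take a large $n\in\mathcal N$, $j=\lceil\log n\rceil$, the corresponding $J$ and $\tau$, and $l=\lfloor n/j\rfloor$. We have $n^{1/4}\le e^{J/2}\le n$ and
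\[ A_n\subset\{\tau\le l\}\cup\{l<\tau\le n\}. \]
Under $P_{\theta_0}$, the last two events have probabilities at most $\pi(n^{1/4})$ and $p_j$. Let $\Lambda_k=\log(dP_\theta/dP_{\theta_0})$ on $\mathcal G_k$. For $B\in\mathcal G_k$ and any $x$,
\begin{equation}\label{change}
P_\theta(B)\le e^xP_{\theta_0}(B)+P_\theta(\Lambda_k>x).
\end{equation}
We expand $-\Lambda_k$ under $P_\theta$ by Lemma \ref{lr}, with $\vartheta=\theta_0$.

At time $l$ we have $\sqrt l\,\|\theta-\theta_0\|\le C\rho_nj^{-1/2}$. Chebyshev's inequality gives $P_\theta(\Lambda_l>j^{-1/4})=O(\rho_n^2j^{-1/2})$. By (\ref{change}),
\[ P_\theta(\tau\le l)\le\pi(n^{1/4})+O(j^{-1/4}). \]

At time $n$, take $x=(1+\beta)\log j-3\log_2j$. Then $e^xp_j\le1/\log j=O(\rho_n^{-2})$ and $\sqrt{2x}=\rho_n+o(1)$. Let $\mu'=\sqrt n|\theta-\theta_0|_\theta$. Since $\Sigma$ is H\"older continuous, $\mu'=\mu+o(1)$ uniformly. By Lemmas \ref{lr} and \ref{gauss}(a),
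\[ P_\theta(\Lambda_n>x)\le\Phi\Big(\frac{\mu'}2-\frac x{\mu'}\Big)+Cn^{-\eta}\le\Phi\big(\mu'-\sqrt{2x}\big)+Cn^{-\eta}, \]
where we used $\mu'/2+x/\mu'\ge\sqrt{2x}$. Apply (\ref{change}) to $\{l<\tau\le n\}$ and add the two bounds. \eop

\paragraph{Proof of Theorem \ref{lower}.}
Pick $\theta_1\in\Theta\setminus\R^m$, and write $\theta_1-\theta_0=u+v$ with $v\in\R^m$ and $u\ne0$ orthogonal to $\R^m$ for $\langle\cdot,\cdot\rangle_{\theta_0}$. For small $t>0$, the point $\theta_0+tu$ is the midpoint of $\theta_0+2t(\theta_1-\theta_0)\in\Theta$ and $\theta_0-2tv\in\Theta(m)$. It therefore lies in $\Theta$. Rescale $u$ so that $|u|_{\theta_0}=1$.

Apply Proposition \ref{envelope} to $A_n=\{\widehat m_n\ne m^*(\theta_0)\}$ and to
\[ \theta_n=\theta_0+\mu_nu/\sqrt n,\qquad\mu_n=\rho_n-\sqrt{\log_3n}-\varepsilon_n . \]
Since $\Phi(-\sqrt{\log_3n})\le(\log_2n\,\log_3n)^{-1/2}=o(1/\rho_n)$, we obtain
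\[ P_{\theta_n}(A_n)\le\pi_{\theta_0}(n^{1/4})+o(1/\rho_n),\qquad n\in\mathcal N . \]
Outside $A_n$ we have $T_n\in\R^m$, so $n|T_n-\theta_n|^2_{\theta_n}\ge(1-Cn^{-\eta})\mu_n^2$. Hence
\[ R_n\ge\mu_n^2\big(1-\pi_{\theta_0}(n^{1/4})-o(1/\rho_n)\big). \]
As $\pi_{\theta_0}(n^{1/4})\to0$, the right side equals $(1-\pi_{\theta_0}(n^{1/4}))(\mu_n-o(1))^2$. \eop

\paragraph{Proof of Theorem \ref{upper}.}~

\medskip
1. \emph{Consistency.} Fix $\theta$ and a large $N$. Outside an event of probability $O((\log N)^{-\beta}/\log_2N)$, the conclusions of Lemma \ref{expand} and the bound $|Z_n|_\theta^2\le c_n^2-1$ hold for all $n\ge N$. The coordinates with $|\widetilde\theta_{n,i}|>n^{-1/4}$ are then exactly the nonzero coordinates of $\theta$, so $\widetilde m_n=m^*(\theta)$. Consequently
\[ n|\widetilde\theta_n-\check\theta_n|_n^2\le n|\widetilde\theta_n-\theta|_n^2\le c_n^2\quad\text{and}\quad n\|\widehat\theta_n-\check\theta_n\|^2=O(\log_2n), \]
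and the candidate is accepted.

\medskip
2. \emph{Only one model can be accepted.} Fix an exponent $\eta$ that is valid in Lemmas \ref{expand}(c) and \ref{gauss}(a), and then a small $\zeta<\min(\eta/4,1/8)$. Let $\Omega_n$ be the event on which $\|Z_n\|\le n^\zeta$ and the conclusions of Lemma \ref{expand} hold at time $n$. Its complement has polynomially small probability, so it contributes $o(1)$ to (\ref{risk}), uniformly in $\theta$. On $\Omega_n$, a rejection gives a loss of at most $C(1+|Z_n|_\theta^2)$, which contributes $O(1)$.

Put $\mu(m)=\sqrt n\dist_\theta(\theta,\Theta(m))$. On $\Omega_n$, acceptance implies $\mu(\widetilde m_n)\le Cn^\zeta\le n^{1/8}$ for large $n$. On the other hand, if $\mu(m)\le n^{1/8}$, then $|\widetilde\theta_{n,i}|\le Cn^{-3/8}$ on $\Omega_n$ for $i\notin m$, so $\widetilde m_n\subset m$. An accepted candidate is thus equal to
\[ m_\circ=\bigcap\{m\in\mathcal M:\mu(m)\le n^{1/8}\}, \]
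which depends only on $(\theta,n)$. Write $\mu=\mu(m_\circ)$. We may assume $\mu\le Cn^\zeta$, since otherwise no candidate is accepted on $\Omega_n$.

\medskip
3. \emph{The loss on acceptance.} The projection $\Pi$ on a closed convex subset of a Euclidean space satisfies
\begin{equation}\label{proj}
|\Pi y-x|^2\le|\Pi x-x|^2+|y-x|^2 .
\end{equation}
Indeed, let $e=\Pi y-\Pi x$. The inequality $\langle\Pi y-y,e\rangle\le0$ reads $\langle\Pi x-x,e\rangle\le\langle y-x,e\rangle-|e|^2$. Hence $|\Pi y-x|^2\le|\Pi x-x|^2+2\langle y-x,e\rangle-|e|^2$, which gives (\ref{proj}).

Apply (\ref{proj}) with the norm $|\cdot|_n$, $x=\theta$ and $y=\widetilde\theta_n$. On $\Omega_n$, the loss on acceptance is at most $\mu^2+|Z_n|_\theta^2+o(1)$. If $\mu>0$, let $u$ be the $|\cdot|_\theta$-unit vector that points to $\theta$ from its $|\cdot|_\theta$-projection on $\Theta(m_\circ)$. By convexity, acceptance implies on $\Omega_n$ that
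\[ \mu+\langle u,Z_n\rangle_\theta-o(1)\le\sqrt n\dist_\theta(\widetilde\theta_n,\Theta(m_\circ))\le c_n+o(1). \]
Lemma \ref{gauss}(a) and $\mu^2n^{-\eta}\to0$ now give a deterministic $c_n'=\rho_n+o(1)$ such that
\begin{equation}\label{sup}
R_n\le\sup_{\mu\ge0}\mu^2\Phi(c_n'-\mu)+O(1).
\end{equation}

\medskip
4. \emph{The supremum.} Write $b=c_n'$ and $z=\sqrt{\log_3n}$, so that $e^{-z^2/2}$ is of exact order $1/b$. Fix $\delta\in(0,1)$. For $\mu\le b-z+\delta$, the function in (\ref{sup}) is at most $(b-z+\delta)^2$. For $b-z+\delta<\mu\le b$ and large $n$, it is at most
\[ b^2\big(1-\Phi(\delta-z)\big)\le b^2-\frac{b\,e^{\delta z}}{Cz}\le b^2-2bz\le(b-z)^2 . \]
For $\mu>b$, it is at most $b^2/2+O(b)$. Since $\delta$ is arbitrary, $\sqrt{R_n}\le\rho_n-z+o(1)$.

\medskip
5. \emph{Removing the truncation.} By construction, $n\|T_n-\widehat\theta_n\|^2\le\log n$. For large $n$, a loss above $(\log n)^2$ is therefore at most $4n|\widehat\theta_n-\theta|_\theta^2$. If the latter has bounded mean, the risk increases only by $O(1)$, and its square root by $o(1)$.

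Finally, let $\gamma>2$ and $p\ge2\nu+2$. A function $g$ with the first two regularity bounds now satisfies $\|g(\bX)-g(\bY)\|_2\le C\|D(\bX,\bY)\|_p$. Summing (\ref{renewal}) gives $\sum_{t\ge1}u_t\le C$, hence $\sum_{t\ge1}\|D(\bX_t,\bY_t)\|_p\le C$. Since $\bY_t$ is independent of $\bX_0$, the covariances of $g(\bX_t)$ are absolutely summable. The bounds (\ref{trunc}) are summable too, so
\begin{equation}\label{L2}
\E_\theta\Big\|\frac1n\sum_{t\le n}g(\widehat\bX_t)-\E_\theta g(\bX_0)\Big\|^2\le\frac Cn .
\end{equation}
Let $\omega_\delta=\sup_{\|\vartheta-\vartheta'\|\le\delta}\|\partial^2q_\vartheta-\partial^2q_{\vartheta'}\|$. Its mean is continuous in $\theta$ and decreases to $0$ with $\delta$, uniformly by Dini's theorem. Fix a small $\delta$. Apply (\ref{L2}) and Chebyshev's inequality to $\omega_\delta$, to $\partial^2q_\theta$, to $V^\nu$, and to $q_\vartheta$ for $\vartheta$ in a fixed fine net, recalling that $\|\partial q_\vartheta\|\le CV^\nu$. Outside an event of probability $O(1/n)$, we get $\|\widehat\theta_n-\theta\|\le\delta$ and $-\partial^2\widehat L_n\ge cnI$ within distance $\delta$ of $\theta$. Then $\|\widehat\theta_n-\theta\|\le C\|\partial\widehat L_n(\theta)\|/n$, which has second moment $O(1/n)$ by (\ref{L2}). As $\Theta$ is bounded, the exceptional event also contributes $O(1/n)$. \eop

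\paragraph{Proof of Corollary \ref{price}.}
The lower bounds come from Theorem \ref{lower}. For the second one, note that $\rho_n\pi_{\theta_0}(n^{1/4})\to0$. By Theorem \ref{upper}, the procedures $\mathcal P_0$ and $\mathcal P_\beta$ belong to the respective classes and attain the bounds. \eop

\paragraph{Proof of Theorem \ref{penal}.}
Here $\beta=0$. Let $\theta_0\in\Theta(m)$ be interior to $\Theta$, let $y\in\R^d$, and put $\theta_n=\theta_0+\rho_ny/\sqrt n$. Under $P_{\theta_n}$, Lemma \ref{expand}(a) reads
\begin{equation}\label{quad}
2\widehat L_n(\vartheta)-2\widehat L_n(\theta_n)=|Z_n|_{\theta_n}^2-|v-Z_n|_{\theta_n}^2+o_*(1).
\end{equation}
Since $\widehat L_n(\widehat\theta(m))\ge\widehat L_n(\theta_0)=\widehat L_n(\theta_n)-O_P(\rho_n^2)$, Lemma \ref{expand}(b) shows that (\ref{quad}) applies at $\widehat\theta(m)$ with probability tending to one. As $Z_n=O_P(1)$,
\begin{equation}\label{dev}
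2\widehat L_n(\theta_n)-2\widehat L_n(\widehat\theta(m))=\rho_n^2\big(\dist^2_{\theta_0}(y,\R^m)+o_P(1)\big).
\end{equation}

\medskip
1. \emph{Each inclusion costs $\rho_n^2$.} Let $m\subsetneq m'$ be in $\mathcal M$. By perturbing a point of $\Theta(m_0)$, we find $\theta_0$ interior to $\Theta$ with $m^*(\theta_0)=m$. Let $y\in\R^{m'}$ be orthogonal to $\R^m$, with $|y|_{\theta_0}=t\in(0,1)$. By Proposition \ref{envelope}, $P_{\theta_n}(\widehat m_n=m)\to1$ along a set of logarithmic density one, which does not depend on $t$. When $m$ is selected, its criterion is at most that of $m'$. By (\ref{dev}), letting $t\uparrow1$,
\begin{equation}\label{incr}
\pen_n(m')-\pen_n(m)\ge(1-o(1))\rho_n^2 .
\end{equation}
We restrict $n$ to the intersection of these finitely many sets. From now on, $\theta_0\in\Theta(m_0)$ is interior to $\Theta$, and the geometry is that of $\langle\cdot,\cdot\rangle_{\theta_0}$.

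\medskip
2. \emph{Chains.} Choose unit vectors $u_i\in\R^{m_i}$ orthogonal to $\R^{m_{i-1}}$, and put $y=t(u_1+\cdots+u_h)$ with $0<t<1$. Then $\dist_{\theta_0}^2(y,\R^{m_i})=t^2(h-i)$. By (\ref{dev}) and (\ref{incr}), the criterion of $m_i$ exceeds that of $m_0$ by at least $\rho_n^2(i(1-t^2)-o_P(1))$. So $m_0$ is selected with probability tending to one, and $R_n\ge(t^2h-o(1))\rho_n^2$. Let $t\uparrow1$.

\medskip
3. \emph{Exhaustive collections.} Let $g$ be a standard Gaussian vector in the orthogonal complement of $\R^{m_0}$, which has dimension $h$. Suppose that $k=|m|-|m_0|\le h/20$. With independent chi-square variables, Chernoff's bound with exponent $9/20$ gives
\[ P\big(\dist_{\theta_0}^2(g,\R^m)<|g|_{\theta_0}^2/2\big)=P(\chi^2_k>\chi^2_{h-k})\le10^{k/2}(1.9)^{-(h-k)/2}\le e^{-0.24h}. \]
By the entropy bound on binomial sums, there are at most $e^{0.2h}$ such models. Hence some $y$ orthogonal to $\R^{m_0}$ satisfies $|y|_{\theta_0}^2=h/20$ and $\dist_{\theta_0}^2(y,\R^m)\ge h/40$ for all of them. By (\ref{dev}) and (\ref{incr}), each model with $k>h/20$ loses to $m_0$ with probability tending to one. Therefore $R_n\ge(h/40-o(1))\rho_n^2$.

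\medskip
4. \emph{Attainment on chains.} Let $\pen_n(m_i)=ic_n^2$, and use (\ref{quad}) at an arbitrary $\theta\in\Theta$ in place of $\theta_n$. By Lemmas \ref{expand} and \ref{gauss}(b), almost surely for large $n$,
\[ 2\widehat L_n(\widehat\theta_n)-2\widehat L_n(\theta)\le|Z_n|^2_\theta+o(1)<c_n^2 . \]
This excludes the models larger than $m^*(\theta)$. The smaller ones are at positive distance from $\theta$, so by Lemma \ref{expand}(b) they lose at least $n^\zeta$ in quasi-likelihood. The criterion is thus strongly consistent.

Comparison with the full model gives $2\widehat L_n(T_n)\ge2\widehat L_n(\theta)-hc_n^2$. Hence $v=\sqrt n(T_n-\theta)$ satisfies $|v-Z_n|_\theta^2\le hc_n^2+|Z_n|_\theta^2+1$ w.h.p. It follows that $R_n\le(h+o(1))\rho_n^2$. \eop

\end{document}
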